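# How Far a Given Cost Budget Reaches: Sharp Radius Laws for Synchronization by Linear Time-Invariant Relative Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which networks can be synchronized when every agent has a given budget for its control energy and another for its output disagreement. The agents are identical, linear, stabilizable, detectable and not asymptotically stable, and their initial states are bounded. Each applies its own linear time-invariant controller, of any order, to relative outputs measured over a directed graph. Controller states are not exchanged. For budgets above a fixed threshold, the radius $D$ of the graph must be at most a constant times an explicit speed, set by the agent's zeros, times an explicit time horizon, set by its poles. With a smaller constant this condition is also sufficient, under a structural assumption that covers all single-input, single-output and full-state agents, and all agents with simple eigenvalues. Under that assumption, the least per-agent quadratic cost grows as an explicit power of $D$, as an explicit power of $D/\log D$, or exponentially. For leader-following networks we find the exact exponential rate under a parity condition.

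## I. Introduction

Agents in a network run on limited energy, so a synchronization protocol must trade control effort against disagreement. Xi, Wang, Liu and Wang [1] proposed to fix the cost budget first and then to search for a dynamic output feedback protocol that meets it. They obtained sufficient matrix inequalities, observed that their design fails when the budget is too small, and left general directed topologies for future work. Jiao, Trentelman and Camlibel [2], [3] designed protocols whose linear quadratic or $H_2$ cost lies below a given bound. Zhang and Hu [4] bounded the energy within a Riccati family of static gains. These results concern particular families of protocols, and do not say what other protocols could achieve.

Lower bounds are known for special networks. Bamieh *et al.* [5] and Tegling *et al.* [6] treated first- and second-order agents on lattices with spatially invariant controllers. For vehicle strings, Seiler *et al.* [7] proved disturbance amplification by a Bode-type integral, and Middleton and Braslavsky [8] extended it to heterogeneous controllers under uniform high-frequency bounds. Farnam and Sarlette [9] covered nonlinear homogeneous controllers in discrete time, where a fixed sampling step limits the speed of information. Such restrictions matter: Pates [10] showed that heterogeneous controllers can remove the exponential amplification suffered by identical ones.

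Two questions raised by [1] therefore remain. (i) When is a given budget insufficient, whatever the gains and orders of the controllers? (ii) Which property of a directed graph decides this?

We answer both, up to constants, for per-agent budgets and linear time-invariant (LTI) protocols that use only relative outputs. The deciding property is the radius $D$. Call a point a *blocking zero* if the agent's whole transfer matrix vanishes there. Let $\rho$ be the highest order of a blocking zero on the imaginary axis or at infinity, and let $\mu$ be the size of the largest Jordan block on the imaginary axis. For large $D$, the least per-agent quadratic cost has the following order.

| | Eigenvalues on the axis, none to its right | An eigenvalue with $\operatorname{Re}s>0$ |
|---|---|---|
| No blocking zero with $\operatorname{Re}s>0$ | $D^{\frac{(2\rho-1)(2\mu-1)}{2\rho+2\mu-2}}$ | $(D/\log D)^{2\rho-1}$ |
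| A blocking zero with $\operatorname{Re}s>0$ | $D^{2\mu-1}$ | $e^{\Theta(D)}$ |

*Table I. The lower bounds hold for all stabilizable and detectable agents. The upper bounds use Assumption 1 below.*

Two features distinguish this from the work above. First, the lower bounds hold on every directed graph, for controllers that may differ between agents and depend on the whole graph. No bound on gain or bandwidth is assumed, since we prove that the energy budget itself limits the speed of information. Second, explicit protocols match these bounds, including the logarithm, with constants independent of the number of agents and of their degrees.

Section II states the problem. Section III proves the radius law. Section IV gives refinements for leader-following networks, Section V gives examples, and Section VI concludes.

*Notations:* $\mathbb C_+$ is the open right half-plane and $i=\sqrt{-1}$. A hat denotes a Laplace transform, $|\cdot|$ the Euclidean norm, and $\|\cdot\|_2$ the norm of $L_2[0,\infty)$ or $H_2$. We often use $|\hat f(s)|\le\|f\|_2/\sqrt{2\operatorname{Re}s}$. The ring of real, proper, stable rational functions is $\mathcal S$. We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on the agent model and the weights $Q,R$, and $a\asymp b$ if also $b\lesssim a$.

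## II. Preliminaries and problem description

### A. Preliminaries on graph theory

Let $G$ be a directed graph on agents $1,\dots,N$, with $N\ge2$. An edge from $l$ to $j$ means that $j$ measures its output relative to $l$, and we then write $l\in N_j$. Let $\operatorname{dist}(l,j)\in[0,\infty]$ be the length of a shortest directed path from $l$ to $j$. The radius is
$$D=\min_l\max_j\operatorname{dist}(l,j).$$
We assume that $G$ has a spanning tree, so that $D<\infty$. A breadth-first search from a minimizing vertex gives a spanning tree of depth $D$.

### B. Problem description

The agents are
$$\dot x_j=Ax_j+Bu_j,\qquad y_j=Cx_j.\tag{1}$$
Throughout, $(A,B)$ is stabilizable, $(C,A)$ is detectable, and $A$ is not Hurwitz. A *protocol* is
$$\hat u_j=\sum_{l\in N_j}K_{jl}(s)(\hat y_l-\hat y_j),\tag{2}$$
where the $K_{jl}$ are arbitrary real proper rational matrices, realized with zero initial state. It *synchronizes* if $x_j-x_l\to0$ for all $j,l$ and all initial states. Its costs are
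$$J_u=\sup\max_j\|u_j\|_2^2,\qquad J_y=\sup\max_{j,l}\|y_j-y_l\|_2^2.$$
Every such supremum is over initial states with $|x_l(0)|\le1$ for all $l$.

*Definition 1:* The network is *synchronizable within the budgets* $(E,X)$ if some synchronizing protocol has $J_u\le E$ and $J_y\le X$. We allow $X=\infty$.

Let $P(s)=C(sI-A)^{-1}B$. The order of a blocking zero is the least order of vanishing among the entries of $P$. Infinity is always a blocking zero, so $\rho\ge1$. The agent is *blocked* if it has a blocking zero in $\mathbb C_+$, and *unblocked* otherwise. It is *exponentially unstable* if $A$ has an eigenvalue in $\mathbb C_+$, and *critical* otherwise. We put $\mu=1$ if $A$ has no imaginary eigenvalue. Define the *speed* and the *horizon* by
$$\mathsf v=\begin{cases}E^{1/(2\rho-1)}&\text{unblocked,}\\1&\text{blocked,}\end{cases}\qquad
\mathsf t=\begin{cases}X^{1/(2\mu-1)}&\text{critical,}\\\log\min\{E,X\}&\text{exponentially unstable.}\end{cases}\tag{3}$$

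The designs use the Smith–McMillan form over $\mathcal S$ [11]:
$$P=U_1\operatorname{diag}(n_1/d_1,n_2/d_2,\dots)\,U_2.$$
Here $U_1,U_2$ are invertible over $\mathcal S$, the diagonal is padded with zeros, $n_\alpha$ and $d_\alpha$ are coprime, $n_\alpha\mid n_{\alpha+1}$, and $d_{\alpha+1}\mid d_\alpha$. Put $n=n_1$ and $d=d_1$. In $\overline{\mathbb C}_+\cup\{\infty\}$, the zeros of $n$ are the blocking zeros and the zeros of $d$ are the poles of $P$, with their orders. The number $g$ of nonunit $d_\alpha$ is the largest geometric multiplicity of an eigenvalue of $A$ in $\overline{\mathbb C}_+$.

*Assumption 1:* The form can be chosen with $n_1=\dots=n_g$.

This is automatic when $g=1$. It therefore holds for single-input agents, for single-output agents, and whenever the eigenvalues in $\overline{\mathbb C}_+$ are simple. It also holds when $C=I$, since then every $n_\alpha$ can be taken to be $1/(s+1)$.

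*Remark 1:* The setting differs from [1] in two ways. Budgets are imposed on each agent and each pair, rather than on a sum. Also, the protocol in [1] transmits part of its state to the neighbors, whereas (2) uses only measurements. Corollary 2 treats transmissions that are charged to the budget.

## III. Guaranteed-cost synchronization for leaderless multiagent networks

No leader is prescribed in this section, and $G$ is arbitrary. Lemmas 1 and 2 reduce any protocol to a single agent whose input arrives late. Lemmas 3 and 4 construct the matching protocol.

Fix a blocking zero of order $\rho$ on $i\mathbb R\cup\{\infty\}$. For $k\ge1$, put $s_k=k$ if this zero is $\infty$, and $s_k=i\omega_0+1/k$ if it is $i\omega_0$. On the disc
$$\Delta_k=\{s:|s-s_k|\le\tfrac12|s+\bar s_k|\}$$
we have $\operatorname{Re}s\ge\frac13\operatorname{Re}s_k$ and $|s-i\operatorname{Im}s_k|\le3\operatorname{Re}s_k$. We allow complex initial states, which at most doubles the costs.

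*Lemma 1:* There is a constant $M\ge1$, depending only on the agent, with the following property. Let a protocol satisfy $J_u\le E$ with $1\le E<\infty$, and put $k=ME^{1/(2\rho-1)}$. Fix an agent $j$ and an integer $h\ge1$. Suppose that $|x_l(0)|\le1$ for all $l$, and that $x_l(0)=0$ whenever $\operatorname{dist}(l,j)<h$. Then:

(a) on $\Delta_k$ we have $\|P\|\le1$ and $|\hat u_j|\lesssim3^{-h}\sqrt{Ek}$;

(b) at a blocking zero of order $q$ in $\mathbb C_+$, $\hat u_j$ vanishes to order at least $q(h-1)$.

*Proof:* Give stacked vectors the norm $\max_l|x_l|$, and matrices the induced norm. Write (2) as $\hat u=-\mathbf K\hat y$ and put
$$\mathbf L=\mathbf K(I\otimes P),\qquad\mathbf O=\mathbf K\big(I\otimes C(sI-A)^{-1}\big),\qquad\mathbf H=(I+\mathbf L)^{-1}\mathbf O.$$
Then $\hat u=-\mathbf Hx(0)$, so $\|\mathbf H(s)\|\le\sqrt{E/\operatorname{Re}s}$ in $\mathbb C_+$.

Let $\Xi=(sI-A)C^+P$, where $C^+$ is the pseudoinverse. Since $C(sI-A)^{-1}\Xi=P$, the matrix $\mathbf T=(I+\mathbf L)^{-1}\mathbf L$ satisfies
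$$\mathbf T=\mathbf H(I\otimes\Xi),\qquad\|\mathbf T(s)\|\lesssim\sqrt{E/\operatorname{Re}s}\,(1+|s|)\,\|P(s)\|.\tag{4}$$

Wherever $\|\mathbf T\|\le1/4$, the matrices $\mathbf L=\mathbf T(I-\mathbf T)^{-1}$ and $\mathbf O=(I+\mathbf L)\mathbf H$ are finite, with $\|\mathbf L\|\le\frac43\|\mathbf T\|\le\frac13$ and $\|\mathbf O\|\le\frac43\|\mathbf H\|$. There $\mathbf H=\sum_{a\ge0}(-\mathbf L)^a\mathbf O$. The $(j,l)$ block of $\mathbf L^a\mathbf O$ is zero unless $\operatorname{dist}(l,j)\le a+1$. Only terms with $a\ge h-1$ contribute to $\hat u_j$, so
$$|\hat u_j(s)|\le2\|\mathbf L(s)\|^{h-1}\|\mathbf H(s)\|.\tag{5}$$

For large $k$ and either choice of $s_k$, we have on $\Delta_k$
$$\|P\|\lesssim k^{-\rho},\qquad\|\mathbf H\|\lesssim\sqrt{Ek},\qquad\|\mathbf T\|\lesssim\sqrt E\,k^{1/2-\rho}.$$
A large $M$ therefore makes (5) valid on $\Delta_k$, which gives (a). Near a blocking zero $z\in\mathbb C_+$ of order $q$, (4) gives $\|\mathbf T(s)\|=O(|s-z|^q)$, and (5) gives (b). $\square$

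Decay estimates such as (5) are standard for inverses of banded matrices [12]. The additional step is (4), which derives the required smallness from the budget alone.

*Lemma 2:* Let a synchronizing protocol satisfy $J_u\le E$ and $J_y\le X$, with $1\le E<\infty$, and let $h=\lceil D/2\rceil$. For every complex vector $\xi\ne0$ there is a solution of $\dot{\bar x}=A\bar x+B\bar u$ with
$$\bar x(0)=\xi,\qquad\bar x(t)\to0,\qquad\|\bar u\|_2^2\le8E|\xi|^2,\qquad\|C\bar x\|_2^2\le8X|\xi|^2,$$
such that $\hat{\bar u}/(2|\xi|)$ satisfies the conclusions of Lemma 1.

*Proof:* We claim that for every probability vector $\pi$ on the agents, some $j$ satisfies $\pi\{l:\operatorname{dist}(l,j)\ge h\}\ge1/2$. The argument resembles Landau's proof that tournaments have kings [13].

If the claim fails, each set $I_j=\{l:\operatorname{dist}(l,j)<h\}$ has mass above $1/2$. Averaging over $j$ with weights $\pi_j$ gives an $l_0$ for which $\{j:\operatorname{dist}(l_0,j)<h\}$ has mass above $1/2$. This set meets every $I_j$. Thus $l_0$ reaches every agent within $2h-2<D$ steps, a contradiction.

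By the minimax theorem, there is a probability vector $\theta$ such that
$$\beta_l:=\theta\{j:\operatorname{dist}(l,j)\ge h\}\ge1/2\quad\text{for every }l.$$
For each $j$, run the network from the initial states
$$x_l^{(j)}(0)=\begin{cases}\xi/\beta_l&\text{if }\operatorname{dist}(l,j)\ge h,\\0&\text{otherwise.}\end{cases}$$
The $\theta$-average of these experiments starts every agent at $\xi$, and so produces no control. By linearity, $\sum_j\theta_jx_1^{(j)}=e^{At}\xi$. Put
$$\bar x=\sum_j\theta_j\big(x_1^{(j)}-x_j^{(j)}\big)=e^{At}\xi-\sum_j\theta_jx_j^{(j)},\qquad\bar u=-\sum_j\theta_ju_j^{(j)}.$$
The second expression for $\bar x$ gives the differential equation and the initial value. The first gives $\bar x\to0$. The remaining claims follow from the triangle inequality, the bound $|x_l^{(j)}(0)|\le2|\xi|$, and Lemma 1 applied to each $u_j^{(j)}$. $\square$

We turn to the design, under Assumption 1. Call $T\in\mathcal S$ *admissible* if $n\mid T$ and $d\mid1-T$. Take a spanning tree of depth $D$, label its root $1$, and let $j'$ be the parent of $j$. The *tree protocol* is $u_1=0$ and
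$$\hat u_j=U_2^{-1}\operatorname{diag}\Big(\frac{T\,d_\alpha}{(1-T)\,n}\Big)_{\alpha\le g}U_1^{-1}(\hat y_{j'}-\hat y_j),\tag{6}$$
with the diagonal padded by zeros. It is proper because $T/n\in\mathcal S$ and $T(\infty)=0$.

*Lemma 3:* For admissible $T$, protocol (6) synchronizes. With $W=|1-T|\sum_{a=0}^{D-1}|T|^a$ and all functions evaluated at $i\omega$,
$$J_u\lesssim\int\frac{|T|^2(1+W)^2}{|n|^2}\frac{d\omega}{1+\omega^2},\qquad J_y\lesssim1+\int\frac{W^2}{|d|^2}\frac{d\omega}{1+\omega^2}.\tag{7}$$

*Proof:* In a channel $\alpha\le g$, the closed-loop functions $T$, $1-T$, $Td_\alpha/n$ and $(1-T)n/d_\alpha$ lie in $\mathcal S$. The other channels are stable and are left open. So a minimal realization of the controller internally stabilizes (1). The system formed by the errors $e_j=x_j-x_1$ and the controller states is block triangular with these stable loops on its diagonal. This proves synchronization.

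Choose $L_0$ with $A-L_0C$ Hurwitz. Both $\operatorname{diag}(d_\alpha)U_1^{-1}$, with the diagonal padded by ones, and $I-C(sI-A+L_0C)^{-1}L_0$ are left coprime denominators of $P$. They therefore differ by a left factor $U_3$ invertible over $\mathcal S$ [11]. Hence
$$\operatorname{diag}(d_\alpha)U_1^{-1}C(sI-A)^{-1}=U_3C(sI-A+L_0C)^{-1},$$
which is stable and strictly proper.

Let $\tilde y_j$ and $\tilde u_j$ be the $\alpha$th components of $U_1^{-1}C\hat e_j$ and $U_2\hat u_j$. For $\alpha>g$ there is no input, and $\|\tilde y_j\|_2\lesssim1$. For $\alpha\le g$ we have $d_\alpha\tilde y_j=n\tilde u_j+f_j$, where $|f_j(i\omega)|\lesssim|1+i\omega|^{-1}$. Substituting (6) gives
$$\tilde y_j=T\tilde y_{j'}+\frac{1-T}{d_\alpha}f_j,\qquad\tilde u_j=\frac Tn\,(d_\alpha\tilde y_{j'}-f_j).\tag{8}$$
Iterate from $\tilde y_1=0$, use $|d|\lesssim|d_\alpha|$, and apply Parseval's identity. $\square$

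The next lemma provides a filter that passes a signal down many levels of the tree, while damping the initial errors collected on the way.

*Lemma 4:* Fix a real polynomial $m$ with all roots in $\overline{\mathbb C}_+$ and a root of multiplicity $\mu$ at $0$. Fix an all-pass $b\in\mathcal S$ with $b(0)=1$. There are $\ell_0\ge\gamma\ge1$ such that, for each $\ell\ge\ell_0$, some $\tau\in\mathcal S$ of degree $O(\log\ell)$ has the following properties.

The function $\tau(z)$ is divisible in $\mathcal S$ by $b(z/\ell)(1+z)^{-\rho}$, and $1-\tau$ vanishes at the roots of $m$, with multiplicity. At $z=i\nu$ we have $|\tau|\lesssim(1+|\nu|/\ell)^{-\rho}$. Moreover, for every $D$, the function $W=|1-\tau|\sum_{a<D}|\tau|^a$ satisfies
$$\begin{aligned}
|1-\tau|&\lesssim|\nu|^\mu/\ell,&W&\lesssim e^{\gamma D/\ell}|\nu|^\mu&&\text{if }|\nu|\le\gamma,\\
|1-\tau|&\lesssim\min\{1,|\nu|/\ell\},&W&\lesssim\min\{|\nu|^{1/3},\,1+(\ell/|\nu|)^{1/3}\}&&\text{if }|\nu|\ge\gamma.
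\end{aligned}\tag{9}$$
The constants depend only on $m$, $b$ and $\rho$.

*Proof:* Let $a$ run over the powers of two in $[1,\ell]$, and define
$$\Theta(z)=\sum_a\frac{w_a}{1+az/\ell},\qquad w_a=\frac{a^{-4/3}+\ell^{-1/3}a^{-2/3}}{Z},\qquad\Phi(z)=\Theta(z)^\rho\,b(z/\ell),$$
where $Z$ makes the weights sum to one. Summing geometric series gives $Z\asymp1$ and $\sum_aaw_a\lesssim1$. On $\operatorname{Re}z\ge-1/2$ we have $|1+az/\ell|\ge1/2$. So, for large $\ell$, on that half-plane
$$|\Phi|\lesssim1,\qquad|1-\Phi|\lesssim|z|/\ell.$$

On the axis, $|\Theta|\le|1+i\nu/\ell|^{-1}$. If $1\le|\nu|\le\ell$, some $a$ satisfies $1/2<a|\nu|/\ell\le1$. Its term in $\Theta$ has modulus at most $2w_a/\sqrt5$, and every other term has modulus at most its weight. Hence, for some $c>0$,
$$|\Phi(i\nu)|\le1-c\eta(\nu),\qquad\eta(\nu)=\begin{cases}(|\nu|/\ell)^{4/3}+|\nu|^{2/3}/\ell&1\le|\nu|\le\ell,\\1&|\nu|>\ell.\end{cases}$$

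On a fixed neighborhood of the roots of $m$, $1/\Phi-1=O(1/\ell)$. Let $r$ be its Hermite interpolant at these roots, taken strictly proper with denominator $(1+z)^{\deg m}$. It is real, and Cauchy's estimates give $|r|\le c'/\ell$ on $\operatorname{Re}z\ge-1/2$ for a constant $c'>0$.

Put $\tau=\Phi(1+r)$. The degree, divisibility, interpolation and decay properties follow. Also $|1-\tau|\lesssim(1+|z|)/\ell$ on $\operatorname{Re}z\ge-1/2$. Together with the maximum principle for $(1-\tau)/z^\mu$ on $|z|\le1/2$, this gives both bounds on $|1-\tau|$.

Choose $\gamma\ge c'$ and then $\ell_0$ so large that $c\eta(\nu)\ge2c'/\ell$ for $|\nu|\ge\gamma$. For such $\nu$ we have $|\tau|\le1-c\eta/2$, so $W\lesssim|1-\tau|/\eta$, which gives the second bound on $W$. For $|\nu|\le\gamma$, use
$$\sum_{a=0}^{D-1}(1+c'/\ell)^a\le(\ell/c')e^{c'D/\ell}.\qquad\square$$

We can now state the main result.

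**Theorem 1:** There are constants $c_1,c_2>0$ and $E_0\ge3$, depending only on $(A,B,C)$, such that the following holds for every directed graph of finite radius $D$, every $E\in[E_0,\infty)$ and every $X\in[E_0,\infty]$.

(i) If the network is synchronizable within $(E,X)$, then $D\le c_2\,\mathsf v\,\mathsf t$.

(ii) Under Assumption 1, if $D\le c_1\,\mathsf v\,\mathsf t$, then a tree protocol synchronizes the network within $(E,X)$.

*Proof of (i):* We may assume $\mathsf t<\infty$. For a rational function $F\not\equiv0$ with no finite pole in $\overline{\mathbb C}_+$, let $\varphi$ be the Poisson integral of $\log^+|F(i\omega)|$. Then $\Omega=\varphi-\log|F|$ is nonnegative and superharmonic in $\mathbb C_+$. Such Poisson estimates are classical in the study of feedback limitations [14]. Using Lemma 2, we first find $F$ and $s_0\in\mathbb C_+$ with
$$|s_0|\lesssim1,\qquad\Omega(s_0)\lesssim\mathsf t\operatorname{Re}s_0.\tag{10}$$

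Suppose first that the agent is exponentially unstable and $E\le X$. Take a unit vector $v$ with $v^*A=pv^*$ and $p\in\mathbb C_+$, let $\xi=v$, and put
$$F=-v^*B\hat{\bar u}.\tag{11}$$
The identity $e^{-pt}v^*\bar x(t)=1+\int_0^te^{-pt'}v^*B\bar u(t')\,dt'$ gives $F(p)=1$ as $t\to\infty$. Since $\|F\|_2^2\lesssim E$, Jensen's inequality gives $\varphi(p)\lesssim\log E$. So (10) holds with $s_0=p$.

In the remaining cases $X<\infty$. For an exponentially unstable agent, take an eigenvalue $p\in\mathbb C_+$ and $\sigma=1$. For a critical agent, take an imaginary eigenvalue $p$ with a Jordan chain of length $\sigma=\mu$. Choose $\xi_0$ such that $(A-pI)^{\sigma-1}\xi_0$ is an eigenvector for $p$. Detectability gives $v$ with $v^*C(A-pI)^{\sigma-1}\xi_0=1$.

For $0\le a<\sigma$, the function $v^*C(sI-A)^{-1}(A-pI)^a\xi_0$ is a polynomial in $1/(s-p)$ of degree $\sigma-a$, with no constant term. A linear combination therefore gives a $\xi$ with $v^*C(sI-A)^{-1}\xi=(s-p)^{-\sigma}$. Put
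$$F=1-(s-p)^\sigma v^*C\hat{\bar x}=-(s-p)^\sigma v^*P\hat{\bar u}.\tag{12}$$

If $p\in\mathbb C_+$, then $F(p)=1$ and
$$\log^+|F|\le\log(1+|s-p|)+\log(1+|v^*C\hat{\bar x}|).$$
Jensen's inequality gives $\varphi(p)\lesssim\log X$, so (10) holds with $s_0=p$.

If $p$ is imaginary, let $\delta=\epsilon/\mathsf t$ and $f(z)=\delta^\mu v^*C\hat{\bar x}(p+\delta z)$. Then $\|f\|_2^2\lesssim\delta^{2\mu-1}X=\epsilon^{2\mu-1}$. Fix $\epsilon$ so small that $\|f\|_2^2\le1/2$, and put $s_0=p+\delta$. Since $F(p+\delta z)=1-z^\mu f(z)$, we have $|F(s_0)|\ge1/2$ and
$$\varphi(s_0)\le\frac1\pi\int\frac{\mu\log(1+|\nu|)+|f(i\nu)|}{1+\nu^2}\,d\nu\lesssim1.$$
As $\mathsf t\operatorname{Re}s_0=\epsilon$, this proves (10) in the last case.

We now bound $\Omega(s_0)$ from below, using the Green function
$$\mathcal G(s,z)=\log\Big|\frac{s+\bar z}{s-z}\Big|\ge\frac{2\operatorname{Re}s\,\operatorname{Re}z}{|s+\bar z|^2}.$$

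If the agent has a blocking zero $z\in\mathbb C_+$, then $F$ vanishes there to order at least $h-1$, by Lemma 2. Dividing out the Blaschke factors gives
$$\Omega(s_0)\ge(h-1)\mathcal G(s_0,z)\gtrsim(h-1)\operatorname{Re}s_0.$$
By (10), $h\lesssim\mathsf t$.

If the agent is unblocked, take $k=M\mathsf v$. Lemma 2 and (11) or (12) give $|F|\lesssim k^\mu3^{-h}\sqrt{Ek}$ on $\Delta_k$. Thus $\Omega\ge h':=h-M'\log E$ there, for a constant $M'$. On $\partial\Delta_k$ we have $\mathcal G(\cdot,s_k)=\log2$, and $\mathcal G$ tends to zero on the axis and at infinity. If $h'>0$, the minimum principle gives
$$\Omega(s_0)\ge h'\min\Big\{1,\frac{\mathcal G(s_0,s_k)}{\log2}\Big\}\gtrsim\frac{h'\operatorname{Re}s_0}{k}.$$
Whatever the sign of $h'$, (10) yields $h\lesssim\log E+k\mathsf t\lesssim\mathsf v\mathsf t$. Since $D\le2h$, part (i) follows.

*Proof of (ii):* Suppose first that the agent is blocked and exponentially unstable. The Bézout identity for $n$ and $d$ gives a fixed admissible $T$. By (7), both costs are $e^{O(D)}$, which suffices.

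For the other three cases, choose a real lossless positive real function $\psi$ with a pole at each zero of $n$ on $i\mathbb R\cup\{\infty\}$, and a zero at each imaginary zero of $d$. It exists by Foster's theorem [15], because these two disjoint symmetric sets can be enlarged until they interlace. Scale it so that $\psi(1)=1$. On the axis,
$$|n|^{-1}\lesssim(1+|\psi|)^\rho,\qquad|d|^{-1}\lesssim(1+|\psi|^{-1})^\mu.$$
The map $\psi$ preserves $\mathbb C_+$, its boundary and the point $1$. By Löwner's lemma it therefore preserves the harmonic measure $d\omega/\pi(1+\omega^2)$.

Take $0<\delta\le1\le k$ with $\ell=k/\delta\ge\ell_0$, and put
$$T(s)=\tau(\psi(s)/\delta),\tag{13}$$
using the following data in Lemma 4.

- *Critical and unblocked:* $m=z^\mu$ and $b=1$.
- *Critical and blocked:* $m=z^\mu$ and $k=1$. The zeros of $b$ are the images under $\psi$ of the zeros of $n$ in $\mathbb C_+$, with multiplicity.
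- *Exponentially unstable and unblocked:* $\delta=1$, $b=1$ and $m=z^\mu\prod_p(z-\psi(p))$. The product is over the zeros of $d$ in $\mathbb C_+$, with multiplicity.

In each case $T$ is admissible. Substituting $\psi(i\omega)=i\delta\nu$ in (7) gives
$$J_u\lesssim\int\frac{(1+\delta|\nu|)^{2\rho-2}}{(1+|\nu|/\ell)^{2\rho}}(1+W)^2\,\delta\,d\nu,\qquad
J_y\lesssim1+\int W^2\big(|\delta\nu|^{-2\mu}+|\delta\nu|^{-2}\big)\,\delta\,d\nu.\tag{14}$$

By (9), the range $|\nu|\le\gamma$ contributes $O(e^{2\gamma D/\ell})$ to the first integral and $O(\delta^{1-2\mu}e^{2\gamma D/\ell})$ to the second. Up to constants, the range $|\nu|\ge\gamma$ contributes at most
$$k^{2\rho-1}\int\frac{1+|x|^{-2/3}}{(1+|x|)^2}\,dx\qquad\text{and}\qquad\delta^{1-2\mu}\int_{|\nu|\ge1}|\nu|^{-4/3}\,d\nu,$$
where $x=\nu/\ell$. Both integrals converge, so
$$J_u\lesssim k^{2\rho-1}+e^{2\gamma D/\ell},\qquad J_y\lesssim\delta^{1-2\mu}e^{2\gamma D/\ell}.\tag{15}$$

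Choose $k=\epsilon\mathsf v$ for unblocked agents, and $1/\delta=\epsilon\mathsf t$ for critical agents. In the latter case, an infinite $X$ is first replaced by a large finite one. Take $c_1=\min\{\epsilon^2,\epsilon/(4\gamma)\}$. Then $D\le\ell$ in the critical cases, and $e^{2\gamma D/\ell}\le\sqrt{\min\{E,X\}}$ in the exponentially unstable case. With $\epsilon$ small and then $E_0$ large, the constraints on $k,\delta,\ell$ hold, and (15) gives $J_u\le E$ and $J_y\le X$. $\square$

*Remark 2:* The energy budget lets information cross about $\mathsf v$ edges per unit time. An agent can wait about $\mathsf t$ time units for that information before it exceeds a budget. Theorem 1 says that the product is the reach of the budgets. Under Assumption 1, using more edges than one shortest-path tree improves this reach by at most a constant factor.

*Remark 3:* Assumption 1 cannot simply be dropped from (ii). Take a minimal realization of the unblocked agent $P=\operatorname{diag}\big(\frac1{s-1},\frac{s-2}{s^2-1}\big)$ on a one-way path. If $x_1(0)=Bw$ and the other agents start at zero, then $\hat u_N=\mathbf T_{NN}\cdots\mathbf T_{22}w$. By (4), each factor is singular at $s=2$. Synchronization forces the product to equal $I$ at $s=1$. Its determinant has $H_1$ norm $O(J_u)$, has a zero of order at least $D$ at $2$, and equals $1$ at $1$. Hence $J_u\gtrsim3^D$.

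To obtain a single budget as in [1], fix $R>0$ and $Q\ge0$. Let $J^*$ be the infimum, over synchronizing protocols, of
$$J=\sup\max_{j,l}\int_0^\infty\big(u_j^TRu_j+(x_j-x_l)^TQ(x_j-x_l)\big)\,dt.$$

**Corollary 1:** Let $Q>0$, or let $Q\ge0$ and the agent be exponentially unstable. For all graphs of sufficiently large radius, $J^*$ obeys the lower bounds in Table I. Under Assumption 1 it obeys the matching upper bounds, with controllers of order $O(\log D)$.

*Proof:* We have $J_u\lesssim J$, and $J_y\lesssim J$ if $Q>0$. The difference $e=x_j-x_l$ satisfies
$$\dot e=(A-L_0C)e+L_0(y_j-y_l)+B(u_j-u_l),$$
so $J\lesssim1+J_u+J_y$. Apply Theorem 1 with $X=E$ and solve $D\asymp\mathsf v\mathsf t$ for $E$. For the lower bound with singular $Q$, use $X=\infty$. The resulting $\ell$ is $O(D)$, which gives the controller order. $\square$

Free instantaneous relaying would let every agent compute $y_1-y_j$, and the radius would not matter. To model communication that has a price, append to each agent the channels $\dot\phi_j=-\phi_j+\upsilon_j\in\mathbb R^{g'}$. Treat $\phi_j$ as part of the state and of the output, and $\upsilon_j$ as part of the input. Thus $\upsilon_j$ is charged to the budget, and $\phi_j(0)$ is bounded but unknown.

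**Corollary 2:** Append $g'\ge g$ such channels to any agent (1), whether or not it satisfies Assumption 1. For $Q>0$ and large $D$, we have $J^*\asymp D/\log D$ if the agent is exponentially unstable, and $J^*\asymp D^{1-1/(2\mu)}$ if it is critical.

*Proof:* The new transfer matrix is $\operatorname{diag}(P,I_{g'}/(s+1))$, and $g$ is unchanged. At each point, its local Smith–McMillan orders are those of the two blocks, sorted increasingly. The new block contributes $g'$ orders equal to $0$ at finite points of $\overline{\mathbb C}_+$, and $g'$ orders equal to $1$ at infinity. So we may take $n_1=\dots=n_g=1/(s+1)$. The new agent is unblocked, has $\rho=1$, and satisfies Assumption 1. Apply Corollary 1. $\square$

## IV. Extensions to leader-following multiagent networks

Let agent 1 be a leader, so that $N_1=\emptyset$. Then $D=\max_j\operatorname{dist}(1,j)$, and Section III applies unchanged. Here the exponential entry of Table I can be sharpened. For a blocked, exponentially unstable agent put
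$$\chi=\max_p\sum_z\log\Big|\frac{p+\bar z}{p-z}\Big|,$$
where $p$ runs over the eigenvalues of $A$ in $\mathbb C_+$, and $z$ over the blocking zeros in $\mathbb C_+$, repeated according to order.

**Theorem 2:** Let the agent be blocked and exponentially unstable, and let $Q\ge0$. Every leader-following network has $J^*\gtrsim e^{2\chi D}$. Suppose also that Assumption 1 holds, and that the number of real blocking zeros between any two poles of $P$ in $[0,\infty)$, counted with order, is even. Then
$$J^*=e^{(2\chi+o(1))D}\qquad(D\to\infty),$$
uniformly over leader-following graphs.

*Proof:* Let $b_0\in\mathcal S$ be all-pass with exactly the zeros of $n$ in $\mathbb C_+$. Let $p$ attain $\chi$, with unit left eigenvector $v$. Start the leader at $v$ and the followers at zero, and take $j$ at distance $D$. As in (11), $F=v^*B\hat u_j$ satisfies $F(p)=1$. By Lemma 1(b), $F/b_0^{D-1}$ lies in $H_2$, and its norm is $\|F\|_2\lesssim\sqrt{J_u}$. Evaluating it at $p$ gives the lower bound.

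For the upper bound, the parity condition says that $n$ has one sign at all zeros of $d$ in $[0,\infty)$. By the unit interpolation theorem [16], [11], this is equivalent to the existence of a unit $w\in\mathcal S$ with $d\mid1-nw$. Thus $T'=nw$ is admissible.

Fix $\epsilon>0$ and put $\Psi=b_0(1+\psi/k)^{-\rho}$, with $\psi$ as in the proof of Theorem 1. Then $n\mid\Psi$ and $\|\Psi\|_\infty\le1$. For large $k$, we have $|\Psi|\ge e^{-\chi-\epsilon}$ on small discs around the zeros of $d$ in $\overline{\mathbb C}_+$.

Let $r_q\in\mathcal S$ be the Hermite interpolant of $\Psi^{-q}$ at these zeros, with a fixed denominator as in Lemma 4. Cauchy's estimates give $\|r_q\|_\infty=O_\epsilon(e^{(\chi+\epsilon)q})$. Fix $q$ so large that $\Pi=\Psi^qr_q$ satisfies $\|\Pi\|_\infty\le e^{(\chi+2\epsilon)q}$. Since $n^q\mid\Pi$ and $\Pi\equiv nw\equiv1$ modulo $d$, the function $T''=\Pi/(nw)^{q-1}$ is admissible.

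Use (6) with $T''$ at depths divisible by $q$, and with $T'$ elsewhere. The stability argument of Lemma 3 and the recursion (8) remain valid. Any $q$ consecutive filters have product $\Pi$, so every product along a branch has norm $O_\epsilon(e^{(\chi+2\epsilon)D})$. Hence $J=O_\epsilon(D^2e^{2(\chi+2\epsilon)D})$, and $\epsilon$ is arbitrary. $\square$

In vehicle strings, and in the cost of [1], disagreement is measured between neighbors. For exponentially unstable agents this changes nothing, because Corollary 1 holds even for $Q=0$. For critical agents, define
$$J_{\rm nb}=\sup\max_{j,\;l\in N_j}\|y_j-y_l\|_2^2.$$

**Theorem 3:** Let the agent be critical. There are positive constants $c_3,c_4,E_1$, depending only on the agent, such that the following holds for finite $E,Y\ge E_1$.

(i) If a synchronizing protocol has $J_u\le E$ and $J_{\rm nb}\le Y$, then $D^{2\mu-3}\le c_4\mathsf v^{2\mu-1}Y$.

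(ii) Suppose that Assumption 1 holds and that the underlying simple undirected graph is a tree, as for one-way and two-way strings. If $D^{2\mu-3}\le c_3\mathsf v^{2\mu-1}Y$, then such a protocol exists.

*Proof:* Any two agents are joined through the root by at most $2D$ edges, so $J_y\le4D^2J_{\rm nb}$. Theorem 1(i) with $X=4D^2Y$ gives (i).

For (ii), use (13) with $k$ as before, $\ell=\max\{D,k,\ell_0\}$ and $\delta=k/\ell$. Then $J_u\le E$ by (15). Every edge joins a parent and a child, and (8) gives
$$\tilde y_j-\tilde y_{j'}=(1-T)(f_j/d_\alpha-\tilde y_{j'}).$$
So $J_{\rm nb}$ obeys the second bound in (14), with $W$ replaced by $|1-\tau|(1+W)$. By (9), the term containing $|\delta\nu|^{-2}$ contributes at most a constant times
$$1+\frac1k\int\min\{1,x^{-2}\}(1+|x|^{-2/3})\,dx\lesssim1.$$
This settles $\mu=1$. For $\mu\ge2$, the other term contributes at most a constant times
$$\delta^{1-2\mu}\ell^{-2}\Big(1+\int_1^\infty\nu^{8/3-2\mu}\,d\nu\Big)\lesssim\ell^{2\mu-3}k^{1-2\mu}.$$
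Thus $J_{\rm nb}\lesssim1+D^{2\mu-3}\mathsf v^{1-2\mu}$. Choose $c_3$ small and $E_1$ large. $\square$

## V. Illustrative examples

**Example 1** (*the agent simulated in [1]*). This agent has three states, two inputs and two outputs, with $B$ and $C$ of rank two. Its characteristic polynomial is $s^3+1.6s^2+2.81s+18.616$. The coefficients are positive and $1.6\cdot2.81<18.616$, so there is a simple complex pair in $\mathbb C_+$.

There is no finite blocking zero in $\overline{\mathbb C}_+$, because $(sI-A)^{-1}B$ has rank two while $\ker C$ is a line. Also $CB\ne0$, so $\rho=1$. Hence $J^*\asymp D/\log D$ on all directed graphs of large radius.

**Example 2** (*vehicles*). Single integrators have $J^*\asymp D^{1/2}$. Double integrators have $J^*\asymp D^{3/2}$ with relative position measurements, and $J^*\asymp D^{3/4}$ if relative velocities are measured too.

For a string of double integrators with position measurements, Theorem 3 takes a simple form. For large budgets, the longest string that can be run with control energy $E$ and spacing-error energy $Y$ per vehicle has length of order $EY$. This holds even when the controllers are bidirectional, heterogeneous and dependent on the length.

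**Example 3** (*the effect of zeros*). For $P=1/(s^2-1)$ we have $J^*\asymp(D/\log D)^3$. For $P=(s-2)/(s^2-1)$ we have $\chi=\log3$, so leader-following networks have $J^*=9^{(1+o(1))D}$. By Corollary 2, one charged scalar channel reduces both costs to order $D/\log D$.

## VI. Conclusion

For LTI protocols based on relative outputs, large per-agent budgets can be met only if the radius of the graph is at most a constant times the speed and horizon in (3). Under Assumption 1, a tree protocol meets them whenever the same inequality holds with a smaller constant. This gives the four laws of Table I and, under the further hypotheses of Section IV, the exact exponential rate and the tradeoff for strings.

The sharp law for agents that violate Assumption 1 remains open, as does the exponential rate when the parity condition fails. The lower bounds use linearity and time invariance, and we make no claim about nonlinear or time-varying protocols.
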